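# Kernel Density Estimation for Dynamical Systems without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the invariant density of an ergodic dynamical system can be recovered in $L_1$ from one orbit if no mixing is assumed. First, for maps that are Hölder continuous in a weak integrated sense and have a unique invariant density, one number is enough: from any consistent estimate of the volume of the support we build a bandwidth selector that makes the kernel estimator strongly consistent. For densities that are positive on their support, the converse holds too. In particular, a single selector works for all such systems with full support. Second, this number cannot be dispensed with: no estimator of any kind is consistent for all $C^\infty$ diffeomorphisms of the two-torus with a unique invariant density. Third, the obstruction disappears when no Lyapunov exponent vanishes. For ergodic hyperbolic measures that are absolutely continuous or SRB, observed through any Hölder function whose law has a density, the kernel estimator is strongly consistent if and only if $h_n\to0$ and $nh_n^d\to\infty$, exactly as for independent data.

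**Keywords:** kernel density estimation, dynamical system, universal consistency, bandwidth selection, Lyapunov exponents, SRB measure

## 1. Introduction

The invariant density of a dynamical system records where a typical orbit spends its time, and estimating it is a basic task in the analysis of deterministic time series (McGoff et al., 2015). Given observations $Y_1,\dots,Y_n\in\mathbb R^d$ with common density $f$, the standard tool is the kernel estimator
$$f_{n,h}(y)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{y-Y_i}{h}\Big).\tag{1}$$
For independent observations, Devroye (1983) proved that, whatever $f$ is, $\|f_{n,h_n}-f\|_1\to0$ almost surely if and only if
$$h_n\to0\qquad\text{and}\qquad nh_n^d\to\infty.\tag{2}$$

When the data form an orbit $x_i=T^ix_0$ of an unknown map, existing results replace independence by a quantitative form of mixing; see Bosq and Guégan (1995), Prieur (2001), Chazottes et al. (2005), Maume-Deschamps (2006) and Chazottes and Gouëzel (2012). Our starting point is the work of Hang, Steinwart, Feng and Suykens (2018). Their model is an ergodic map with a unique invariant density. They prove universal consistency under the additional hypothesis of geometric $\mathcal C$-mixing, and they leave open how to select a bandwidth in a way that works across systems.

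Mixing rates are hard to verify, and many basic systems do not have good ones. Intermittent maps mix slowly, renormalizable logistic maps do not mix at all, and no rate is available for a general hyperbolic measure of a smooth map. Some hypothesis is needed, because no density estimator is consistent for all ergodic processes (Adams and Nobel, 1998). That theorem places no regularity on the underlying transformation. It therefore leaves open the question that matters for dynamical systems: can regularity of the map take the place of mixing?

We answer this question in three theorems.

- Very mild regularity of the map reduces the whole problem to estimating one number, the volume of the support. A data-driven bandwidth then gives consistency with neither mixing nor hyperbolicity (Theorem 1).
- Without that number the problem has no solution, even for $C^\infty$ diffeomorphisms with a unique invariant density (Theorem 3).
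- If no Lyapunov exponent is zero, Devroye's theorem holds unchanged, even when the system is dissipative and only partially observed (Theorem 4).

Section 2 sets out the assumptions. Section 3 states the results and compares them with earlier work. Section 4 constructs the bandwidth selector. Section 5 contains the proofs, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notations

We write $\lambda$ for Lebesgue measure in the dimension at hand, $|\cdot|$ for the Euclidean norm and $B(x,r)$ for an open ball. The total variation norm $\|\cdot\|_{TV}$ is normalized to agree with $\|\cdot\|_1$ on densities. The empty set has diameter zero, and $u_+=\max(u,0)$.

### 2.2 Dynamical Systems

A *system* consists of a Borel set $\Omega\subset\mathbb R^p$, a Borel map $T:\Omega\to\Omega$ and an ergodic invariant probability measure $\mu$. We draw $x_0$ from $\mu$, put $x_t=T^tx_0$, and observe $Y_t=\varphi(x_t)$ for a Borel function $\varphi:\Omega\to\mathbb R^d$. Throughout, the law $P$ of $Y_0$ has a density $f$. No smoothness or boundedness of $f$ is assumed.

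Our first class of systems is fully observed and need not be chaotic.

**Assumption A.** Here $\Omega=[0,1]^d$ and $\varphi$ is the identity. Let $S$ be the closed support of $\mu$.

(i) There is $M\in\mathbb N$ such that $\int_\Omega\operatorname{diam}T(B(x,r)\cap\Omega)\,dx\le Mr^{1/M}$ for all $r\in(0,1]$.

(ii) We have $\lambda(S\cap T^{-1}E)=0$ whenever $\lambda(E)=0$, and $f$ is the only invariant probability density that vanishes outside $S$.

Condition (i) is the generalized bounded variation of Keller (1985). It holds for Hölder continuous maps, interval maps of bounded variation, the Gauss map, and smooth diffeomorphisms of a torus written on the cube. If $f>0$ almost everywhere on $S$, then (ii) follows from invariance and ergodicity.

The second class is chaotic and may be partially observed.

**Assumption B.**

(i) There are $\alpha\in(0,1]$ and a measurable function $R\ge1$ with $\log R\in L_1(\mu)$ such that the following holds for $\mu$-almost every $x$. The ball $B(x,1/R(x))$ lies in $\Omega$. On this ball $T$ is $C^1$, and $DT$ and $\varphi$ are $\alpha$-Hölder with constant $R(x)$. Moreover $\|DT(x)^{\pm1}\|\le R(x)$.

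(ii) No Lyapunov exponent of $\mu$ is zero.

(iii) There is $\kappa_0>0$ such that for every $\rho>0$ there are $\Omega$-valued random points $X,X'$, with $X\sim\mu$ and $X'$ absolutely continuous, for which almost surely $|T^tX-T^tX'|\le\rho e^{-\kappa_0t}$ for all $t\ge0$.

Condition (i) allows discontinuities and critical points. Condition (iii) is automatic when $\mu$ is absolutely continuous, since one can take $X'=X$.

**Example 1 (Interval maps).** With $\varphi$ the identity, Assumption B holds for the Gauss map, the $\beta$-maps, and the Liverani–Saussol–Vaienti intermittent maps with any exponent in $(0,1)$. It also holds for *every* logistic map that has an invariant density, because the Lyapunov exponent is then positive (de Melo and van Strien, 1993, Chapter V). For the last example take $\Omega=\mathbb R$.

**Example 2 (Conservative maps).** Assumption B holds, for Hölder $\varphi$, on every ergodic component of positive volume and nonzero exponents of a volume-preserving $C^{1+\alpha}$ diffeomorphism of a torus.

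**Example 3 (Strange attractors).** Let $\mu$ be a compactly supported ergodic hyperbolic SRB measure of a $C^2$ diffeomorphism of $\mathbb R^p$, such as the Hénon measures of Benedicks and Young (1993), and let $\varphi$ be Hölder. Then (i) holds with constant $R$. For (iii), draw $X'$ uniformly from a sufficiently small disc around $X$ in its local stable manifold. The stable manifold theorem gives the exponential bound. By absolute continuity of the stable lamination, a Lebesgue null set meets the local stable manifold of $\mu$-almost every point in a set of zero leaf volume (Pugh and Shub, 1989; Barreira and Pesin, 2007). Hence $X'$ has a density.

### 2.3 Kernel Density Estimation: Formulations

A *kernel* is any probability density $K$ on $\mathbb R^d$. Put $K_h=h^{-d}K(\cdot/h)$ and $D_n=\frac1n\sum_{i\le n}\delta_{Y_i}$, so that $f_{n,h}=K_h*D_n$. Write $f_h=K_h*f$, and recall that $f_h\to f$ in $L_1$ as $h\to0$. By the ergodic theorem, almost surely $D_n\to P$ weakly, and then $f_{n,h}\to f_h$ in $L_1$ for every fixed $h$.

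An *estimator* is a sequence of Borel functions of $(Y_1,\dots,Y_n)$ with values in $\mathbb R$ or $L_1$. A *bandwidth selector* is an estimator $H_n$ with values in $(0,\infty)$. A quantity is *learnable* on a class of systems if one estimator converges to it almost surely for every system in the class.

## 3. Consistency Analysis

### 3.1 Results on Universal Consistency

**Theorem 1.** *Fix a kernel $K$, and let $\mathcal S$ be any class of systems satisfying Assumption A. Consider the following statements.*

*(a) The number $V=\lambda(S)$ is learnable on $\mathcal S$.*

*(b) There is a bandwidth selector $H_n$ such that $\|f_{n,H_n}-f\|_1\to0$ almost surely for every system in $\mathcal S$.*

*(c) The density $f$ is learnable on $\mathcal S$.*

*Then (a) $\Rightarrow$ (b) $\Rightarrow$ (c). If $f>0$ almost everywhere on $S$ for every system in $\mathcal S$, the three statements are equivalent.*

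The constant $M$ in Assumption A may vary over the class and need not be known. The case $V=1$ deserves a separate statement.

**Corollary 2.** *One bandwidth selector makes (1) strongly $L_1$-consistent for all systems that satisfy Assumption A and have full support. In particular, it works for every Hölder continuous map of the cube with an almost everywhere positive ergodic invariant density.*

The bandwidth must depend on the data. Fix any deterministic sequence $h_n\to0$ and consider the rotations $x\mapsto x+\vartheta \bmod 1$ with $x_0$ uniform. The risk $\mathbb E\|f_{n,h_n}-f\|_1$ is continuous in $\vartheta$ and tends to $2$ when $\vartheta$ is rational. By Baire's theorem its upper limit is $2$ for some irrational $\vartheta$.

### 3.2 An Obstruction for Smooth Systems

**Theorem 3.** *For every density estimator $\hat f_n$ there is a $C^\infty$ diffeomorphism of $\mathbb T^2$ with a unique invariant probability density $f$ such that*
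$$\limsup_{n\to\infty}\ \mathbb E\min\{1,\|\hat f_n-f\|_1\}\ge\tfrac12 .$$
*The measure $f\,d\lambda$ is ergodic, and it is uniform either on $\mathbb T^2$ or on a smooth annulus of area $1/2$.*

These systems satisfy Assumption A with $V\in\{\frac12,1\}$. By Theorem 1, one bit of side information would make all their densities learnable.

### 3.3 Systems without Zero Exponents

**Theorem 4.** *Under Assumption B, the following holds for $\mu$-almost every $x_0$. For every kernel $K$ and every positive sequence $(h_n)$,*
$$\|f_{n,h_n}-f\|_1\to0\quad\Longleftrightarrow\quad h_n\to0\ \text{ and }\ nh_n^d\to\infty .$$

The exceptional set does not depend on $(h_n)$, so the theorem covers data-driven bandwidths. The systems in Theorem 3 satisfy B(i) and B(iii), so B(ii) cannot be omitted.

The proof rests on a substitute for mixing. Let $\mathbb P$ be the stationary law of the two-sided orbit $\omega=(x_t)_{t\in\mathbb Z}$, and let $\theta$ be the shift, which is ergodic. For a set of *cuts* $I=\{t_0<\dots<t_m\}\subset\mathbb Z$ with $m\ge1$, put
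$$s_I(t)=\operatorname{dist}(t,I),\qquad Y^I=(Y_t)_{t_0\le t<t_m}.$$
Let $\widetilde Y^I$ be obtained by replacing the $m$ blocks $(Y_t)_{t_{l-1}\le t<t_l}$ with independent copies. Given $\eta>0$, call two vectors *$I$-close* if $|y_t-y'_t|\le e^{-\eta s_I(t)}$ for all $t$.

**Proposition 5 (Decoupling).** *Under Assumption B there is $\eta>0$ with the following property. For every $\varepsilon>0$ there are an event $\Lambda$ with $\mathbb P(\Lambda)>1-\varepsilon$ and a constant $C\ge1$ such that*
$$\mathbb P\big(Y^I\in E,\ \theta^t\omega\in\Lambda\text{ for all }t\in I\big)\le C^m\,\mathbb P\big(\widetilde Y^I\in E'\big)\tag{3}$$
*for all $I$ and all Borel sets $E,E'$ such that $E'$ contains every vector $I$-close to a vector of $E$.*

We call a time $t$ *good* if $\theta^t\omega\in\Lambda$. Thus an orbit can be cut into independent pieces at good times, at a constant cost per cut. We have no control over this constant. To compensate, we show that the relevant deviations of $m$ independent blocks have probability at most $e^{-Bm}$ with $B$ as large as we wish. About the frequency of good times we need only the ergodic theorem, which is why no mixing rate appears.

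### 3.4 Comments and Discussions

The consistency theorem of Hang et al. (2018) assumes $\mathcal C$-mixing at rate $\exp(-bn^\gamma)$ and $nh_n^d/(\log n)^{(2+\gamma)/\gamma}\to\infty$. It also applies to stochastic processes, which we do not treat. Theorem 4 covers their three examples, needs no mixing, removes the logarithm and supplies a converse. The kernel bounds of Chazottes et al. (2005) and Chazottes and Gouëzel (2012) concern one-dimensional systems and rely on quantitative information about a Young tower. All these papers also give finite-sample bounds, whereas our results are asymptotic.

For general ergodic data, Györfi (1981) assumes a conditional density given the past, which excludes deterministic orbits. Györfi and Lugosi (1992) showed that kernel estimators can fail. Nobel et al. (1998) obtain consistency from a *known* bound on the variation of $f$. Theorem 1 asks for no regularity of $f$ and no known bound on the regularity of $T$. Theorem 3 carries the theorem of Adams and Nobel (1998) into the smooth category, and it uses their idea of misleading the estimator at a sequence of scales.

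Several other ideas are borrowed. Our selector uses identification by enumeration (Gold, 1967; compare Dembo and Peres, 1994) and invariant measures of closed relations (Miller and Akin, 1999). Galatolo et al. (2011) combine compactness with uniqueness to compute invariant measures of a known map. Theorem 3 uses the conjugation method of Anosov and Katok (1970), in the quantitative form of Fayad and Saprykina (2005). We arrange for each perturbation to have small support, because an estimator may be discontinuous. Lemma 8 below is a nonuniform version of the volume lemma of Bowen and Ruelle (1975). Discarding a small fraction of blocks to compare a process with a product measure goes back to Marton and Shields (1994), who treated weak Bernoulli processes on finite alphabets.

## 4. Bandwidth Selection

We now construct the selector of Theorem 1 from an estimator $V_n$ of $V$. The frequencies along an orbit can be misleading for an unknown length of time, but each pair $(x_i,x_{i+1})$ lies exactly on the graph of $T$. We therefore test a proposed density by asking whether it is close to an invariant measure of some regular graph through these pairs.

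For $\Gamma\subset\Omega^2$ write $\Gamma(E)=\{y:(x,y)\in\Gamma\text{ for some }x\in E\}$. Let $\mathcal G_M$ be the family of nonempty compact sets $\Gamma\subset\Omega^2$ with
$$\int_\Omega\operatorname{diam}\Gamma(B(x,r))\,dx\le Mr^{1/M}\qquad\text{for all }r\in(0,1].\tag{4}$$

A *candidate* is a quadruple $(g,U,M,N)$. Here $g$ is a probability density on $\Omega$ that is a dyadic step function with rational values, $U\subset\Omega$ is a finite union of closed dyadic cubes, and $M,N\in\mathbb N$. Fix an enumeration of the candidates. A candidate is *$\varepsilon$-accepted at time $n$* if it passes three tests.

- **(T1)** The points $x_1,\dots,x_n$ lie in $U$.
- **(T2)** $\int_{\Omega\setminus U}g+\|g\|_\infty(\lambda(U)-V_k)\le\varepsilon$ for all $k$ with $N\le k\le n$.
- **(T3)** Some $\Gamma\in\mathcal G_M$ contains $(x_i,x_{i+1})$ for $1\le i<n$ and carries a probability measure whose two marginals are the same measure $\nu$, with $\|g\,d\lambda-\nu\|_{TV}\le\varepsilon$.

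Let $g_{j,n}$ be the density in the first candidate that is $2^{-j}$-accepted at time $n$, or $\mathbf 1_\Omega$ if there is none. Define $H_n$ as the largest minimizer over $h\in\{1,\frac12,\dots,\frac1n\}$ of
$$\Delta_n(h)=\sum_{j\ge1}2^{-j}\big(\|f_{n,h}-g_{j,n}\|_1-4\cdot2^{-j}\big)_+ .\tag{5}$$
We make no claim about the computational efficiency of this rule.

## 5. Proofs of Section 3

### 5.1 Proof of Theorem 1

The family $\mathcal G_M$ is compact in the Hausdorff metric. Indeed, if $\Gamma_k\to\Gamma$, then $\operatorname{diam}\Gamma(E)\le\liminf_k\operatorname{diam}\Gamma_k(E)$ for open $E$, and Fatou's lemma preserves (4). If probability measures $\gamma_k$ carried by $\Gamma_k$ converge weakly to $\gamma$, then $\gamma$ is carried by $\Gamma$. Total variation distance is weakly lower semicontinuous. It follows that (T3) defines a closed subset of $\Omega^n$, so $H_n$ is Borel.

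Assume (a). Almost surely the orbit lies in $S$, $D_n\to\mu$ weakly, and $V_n\to V$. Fix such an orbit. It is dense in $S$.

**Lemma 6.** *For each $\varepsilon>0$ some candidate is $\varepsilon$-accepted at all times. Every such candidate satisfies $\|g-f\|_1\le4\varepsilon$.*

**Proof.** Choose $g$ with $\|g-f\|_1\le\varepsilon/2$, and then $U\supset S$ with $\|g\|_\infty\lambda(U\setminus S)<\varepsilon/2$. Tests (T1) and (T2) hold at all times if $N$ is large. By A(i), the closure of the graph of $T$ lies in some $\mathcal G_M$. It carries the law of $(x,Tx)$ under $\mu$, which gives (T3).

Now let $(g,U,M,N)$ be accepted at all times. Test (T1) gives $S\subset U$, and (T2) gives
$$\int_{\Omega\setminus S}g\le\int_{\Omega\setminus U}g+\|g\|_\infty\lambda(U\setminus S)\le\varepsilon.\tag{6}$$
By the compactness above, there is one $\Gamma\in\mathcal G_M$ that contains *all* pairs $(x_i,x_{i+1})$ and carries a probability measure $\gamma$ with both marginals $\nu$, where $\|g\,d\lambda-\nu\|_{TV}\le\varepsilon$.

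Let $r\to0$ in (4) and in A(i). For $\lambda$-almost every $x$, the set $\Gamma(\{x\})$ then has at most one point and $T$ is continuous at $x$. If such an $x$ lies in $S$, approximating it by orbit points shows that $(x,Tx)\in\Gamma$ and $Tx\in S$. Hence there is a Borel set $S_0\subset S$ with $\lambda(S\setminus S_0)=0$ on which $\Gamma(\{x\})=\{Tx\}\subset S$. After removing a Lebesgue null set from $S_0$, we may assume that $\nu'=\nu|_{S_0}$ is absolutely continuous.

For every Borel set $E$,
$$\nu'(T^{-1}E)=\gamma\big((S_0\cap T^{-1}E)\times\Omega\big)\le\gamma(\Omega\times E)=\nu(E).$$
The image measure $T_*\nu'$ is carried by $S$ and is absolutely continuous by A(ii), so it is carried by $S_0$. Thus $T_*\nu'\le\nu'$. The total masses agree, so $\nu'$ is invariant, and A(ii) gives $\nu'=c\mu$ with $0\le c\le1$. Therefore $\int_S|g-cf|\le\varepsilon$. Together with (6) this gives $\|g-cf\|_1\le2\varepsilon$. Hence $1-c\le2\varepsilon$ and $\|g-f\|_1\le4\varepsilon$. ∎

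**Proof of Theorem 1.** A rejected candidate stays rejected. By Lemma 6, for each $j$ the sequence $g_{j,n}$ is therefore eventually equal to some $g_j$ with $\|g_j-f\|_1\le4\cdot2^{-j}$. For fixed $h$, dominated convergence in (5) gives $\limsup_n\Delta_n(h)\le\|f_h-f\|_1$. Hence $\Delta_n(H_n)\to0$. Each term of (5) then tends to zero at $h=H_n$, so
$$\limsup_n\|f_{n,H_n}-f\|_1\le8\cdot2^{-j}\qquad\text{for every }j.$$
This proves (b), and (b) clearly implies (c).

Finally, suppose $\hat f_n\to f$ in $L_1$ and $f>0$ almost everywhere on $S$. Put
$$a_{k,n}=\int\min\{k|\hat f_n|,1\},\qquad b_{k,n}=\lambda\Big(\bigcup_{i\le n}B(x_i,1/k)\Big),\qquad V_n=\max_{k\le n}\min\{a_{k,n},b_{k,n}\}.$$
Almost surely $a_{k,n}\to a_k$ and $b_{k,n}\to b_k$ as $n\to\infty$, where $a_k\uparrow V$ and $b_k\downarrow V$. Since $a_{k,n}$ increases in $k$ and $b_{k,n}$ decreases, $V_n$ lies between $a_{k,n}$ and $b_{k,n}$ for every $k\le n$. Thus $V_n\to V$. ∎

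### 5.2 Proof of Theorem 3

Let $d_\infty$ be a complete metric for the $C^\infty$ topology on the area-preserving diffeomorphisms of $\mathbb T^2$, and set
$$\varrho(T,T')=d_\infty(T,T')+\lambda\{T\ne T'\}.$$
This metric is complete: if $T_k\to T$ pointwise, then $\lambda\{T_j\ne T\}\le\liminf_k\lambda\{T_j\ne T_k\}$. Conjugation by an area-preserving diffeomorphism is a homeomorphism for $\varrho$.

Fix a Liouville number $\vartheta$ and let $T_0(x,y)=(x+\vartheta,y)$. For $k\in\{1,2\}$, the circles $y\in\frac1k\mathbb Z$ cut the torus into $k$ annuli. Let $\mathcal H_k$ be the group of area-preserving diffeomorphisms that preserve each annulus and equal the identity near these circles. Let $\mathcal X_k$ be the $\varrho$-closure of $\{HT_0H^{-1}:H\in\mathcal H_k\}$. Then $\mathcal X_2\subset\mathcal X_1$.

**Lemma 7.** *The maps that are ergodic on each of the $k$ annuli form a residual subset of $\mathcal X_k$.*

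**Proof.** For continuous $g$, let $\bar g$ be the function that equals the mean of $g$ on each annulus. For $T\in\mathcal X_k$ put
$$e_g(T)=\inf_n\Big\|\frac1n\sum_{t<n}g\circ T^t-\bar g\Big\|_1 .$$
By subadditivity the infimum is a limit. So $T$ is ergodic on each annulus if $e_g(T)=0$ for all $g$ in a countable dense set. The function $e_g$ is upper semicontinuous, and $e_g(HTH^{-1})=e_{g\circ H}(T)$ for $H\in\mathcal H_k$. It suffices to find $T_j\to T_0$ in $\mathcal X_k$ with $e_g(T_j)\to0$ for every $g$, since each set $\{e_g<\varepsilon\}$ is then open and dense.

Fix a small $\delta>0$. There is an area-preserving $C^\infty$ diffeomorphism $\Phi$ of $[0,1]^2$ that is the identity near the boundary and the quarter turn on $[\delta,1-\delta]^2$ (Fayad and Saprykina, 2005). Take reduced fractions $a/b$ with $b\to\infty$ such that $\zeta=\vartheta-a/b$ tends to zero faster than every power of $1/b$.

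Let $F_0$ be the affinely rescaled copy of $\Phi$ on each rectangle $[0,\frac1b]\times[\frac ik,\frac{i+1}k]$, and the identity elsewhere. Put $F_t=T_0^tF_0T_0^{-t}$. For large $b$ and $0\le t\le b$, the map $F_t$ is supported in the open strip $ta/b<x<(ta+1)/b$, taken modulo $1$. These strips are disjoint, except that $t=0$ and $t=b$ give the same strip. Thus $H=F_0F_1\cdots F_{b-1}\in\mathcal H_k$ satisfies
$$HT_0H^{-1}=H(F_1\cdots F_b)^{-1}T_0=F_0F_b^{-1}T_0 .$$
This differs from $T_0$ on a set of area at most $1/b$. Moreover $F_b$ is $F_0$ conjugated by the horizontal translation by $b\zeta$, and each $C^r$ norm of $F_0^{\pm1}$ grows at most polynomially in $b$. Hence $F_0F_b^{-1}\to\mathrm{id}$ in $C^\infty$, and $HT_0H^{-1}\to T_0$ for $\varrho$.

Under $HT_0H^{-1}$, the time average of $g$ at the point $H(x,y)$ is $\int_0^1g(H(x',y))\,dx'$. For $y$ outside a set of measure $2\delta$, a fraction $1-2\delta$ of the circle at height $y$ consists of $b$ equal segments, one in each strip. The map $H$ sends each of them affinely onto a vertical segment in the same strip, spanning a fraction $1-2\delta$ of the height of the annulus. By uniform continuity,
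$$e_g(HT_0H^{-1})\le8\delta\|g\|_\infty+o(1)\qquad(b\to\infty).$$
A diagonal sequence with $\delta\to0$ gives the maps $T_j$. ∎

**Proof of Theorem 3.** Suppose that the upper limit is less than $1/2$ for all systems of the stated kind. Let $\mathcal Y$ consist of the maps $HT'H^{-1}$, where $H\in\mathcal H_1$ and $T'\in\mathcal X_2$ is ergodic on both annuli $A_1,A_2$. By Lemma 7, $T_0$ is a limit of such maps $T'$, so $\mathcal Y$ is dense in $\mathcal X_1$. Each $T\in\mathcal Y$ has two ergodic densities $f_i=2\cdot\mathbf 1_{H(A_i)}$, and $\|f_i-1\|_1=1$.

The data from $(T,f_i)$ also arise from a smooth system with a unique invariant density. Indeed, $T'$ agrees with $T_0$ to infinite order along the two cutting circles. On the annulus other than $A_i$, replace $T'$ by $(x,y)\mapsto(x+\vartheta,\tau(y))$, where $\tau$ is the time-one map of a vector field that is positive inside the interval and flat at its endpoints. The result is a $C^\infty$ diffeomorphism with no recurrent point in that open annulus. Its conjugate by $H$ agrees with $T$ on $H(A_i)$ and has $f_i$ as its only invariant density.

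For $T\in\mathcal X_1$ define
$$r_n(T)=\int_{\mathbb T^2}\min\{1,\|\hat f_n(Tz,\dots,T^nz)-1\|_1\}\,dz .$$
Two area-preserving maps $T,T''$ produce the same first $n$ iterates outside a set of area at most $n\lambda\{T\ne T''\}$. Hence $r_n$ is $\varrho$-continuous, although $\hat f_n$ is only measurable.

For $T\in\mathcal Y$, the integrand is at least $1-\min\{1,\|\hat f_n-f_i\|_1\}$ on $H(A_i)$. Our supposition therefore gives $\liminf_nr_n(T)>1/2$. So $\bigcup_{n\ge N}\{r_n>1/2\}$ is open and dense in $\mathcal X_1$ for every $N$. By Baire's theorem and Lemma 7, some ergodic $T\in\mathcal X_1$ has $r_n(T)>1/2$ infinitely often. Its unique invariant density is $1$, which contradicts the supposition. ∎

### 5.3 Proof of Proposition 5

Choose $\kappa\in(0,\kappa_0]$ such that all Lyapunov exponents have modulus greater than $2\kappa$, and put $\eta=\alpha\kappa/4$. Let $A_{t,j}$ be the derivative cocycle along $\omega$ from time $j$ to time $t$, with $A_{t,j}=A_{j,t}^{-1}$ for $t<j$.

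We use Oseledets' theorem in its tempered form (Arnold, 1998, Chapter 4; Barreira and Pesin, 2007). Almost surely there is an invariant splitting $\mathbb R^p=E^s_t\oplus E^u_t$, with projections $\Pi^s_t,\Pi^u_t$, and there are measurable constants $Q_t=Q(\theta^t\omega)\ge R(x_t)$, such that $Q_t\le e^{\eta|t-j|}Q_j$ and
$$\|A_{t,j}\Pi^s_j\|\le Q_je^{-2\kappa(t-j)}\quad(t\ge j),\qquad\|A_{t,j}\Pi^u_j\|\le Q_je^{-2\kappa(j-t)}\quad(t\le j).\tag{7}$$
Let $J_{j,t}=|\det(A_{t,j}|_{E^u_j})|$. This quantity is multiplicative over consecutive time intervals.

By stationarity we take $I=\{0=t_0<\dots<t_m=N\}$, and we write $s=s_I$. Define the tube
$$\mathcal T_I(\omega,\rho)=\{z\in\Omega:|T^tz-x_t|\le\rho e^{-\kappa s(t)}\text{ for }0\le t\le N\}.$$

**Lemma 8.** *For each $q\ge1$ there are $\rho_0\in(0,1/(2q)]$ and $C_0\ge1$, independent of $I$, such that if $Q_t\le q$ for all $t\in I$ and $0<\rho\le\rho_0$, then*
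$$C_0^{-m}\rho^p\le J_{0,N}\,\lambda(\mathcal T_I(\omega,\rho))\le C_0^m\rho^p .$$

**Proof.** Constants in this proof depend only on $q,p,\alpha,\kappa$. Give sequences $v=(v_0,\dots,v_N)$ the norm $\|v\|=\max_te^{\kappa s(t)}|v_t|$. Since $Q_t\le qe^{\eta s(t)}$, the bound $\|v\|\le1/(2q)$ places each $x_t+v_t$ in the ball of B(i). Write
$$T(x_t+v_t)=x_{t+1}+A_{t+1,t}v_t+r_t(v_t).$$
For $0\le j<N$, let $G_{t,j}=A_{t,j+1}\Pi^s_{j+1}$ if $j<t$, and $G_{t,j}=-A_{t,j+1}\Pi^u_{j+1}$ if $j\ge t$. By variation of constants, $(x_t+v_t)$ is an orbit with $\Pi^s_0v_0=b^s$ and $\Pi^u_Nv_N=b^u$ if and only if
$$v=\mathcal Lb+\mathcal N(v),\qquad(\mathcal Lb)_t=A_{t,0}b^s+A_{t,N}b^u,\qquad\mathcal N(v)_t=\sum_jG_{t,j}r_j(v_j).\tag{8}$$
By (7), $\|\mathcal Lb\|\le2q|b|$, where $|b|=\max\{|b^s|,|b^u|\}$.

For $\|v\|\le\rho$ we have $\|Dr_j(v_j)\|\le q\rho^\alpha e^{-3\eta s(j)}$ and $\|G_{t,j}\|\le Ce^{\eta s(j)}e^{-2\kappa|t-j|}$. Since $s$ is 1-Lipschitz, the blocks of $\mathcal M=D\mathcal N(v)$ satisfy
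$$e^{\kappa(s(t)-s(j))}\|\mathcal M_{t,j}\|\le C\rho^\alpha e^{-\kappa|t-j|}e^{-2\eta s(j)}.\tag{9}$$
Choose $\rho_0$ so small that $\|\mathcal M\|\le1/2$ for $\|v\|\le\rho_0$. Note that $\mathcal N(0)=0$.

Consider the boundary map
$$\beta(z)=\big(\Pi^s_0(z-x_0),\ \Pi^u_N(T^Nz-x_N)\big)\in E^s_0\times E^u_N .$$
The contraction principle applied to (8) shows that $\beta$ is injective on the tube and that its image contains $\{|b|\le\rho/(4q)\}$. By (7), the image lies in $\{|b|\le q\rho\}$. By the change of variables formula, it remains to show that $|\det D\beta|=e^{O(m)}J_{0,N}$ on the tube.

For $z$ in the tube, define the linear map
$$\mathcal D_zw=\Big(\big(w_{t+1}-DT(T^tz)w_t\big)_{0\le t<N},\ \Pi^s_0w_0,\ \Pi^u_Nw_N\Big).$$
Taking $w_0$ and the $N$ differences as new coordinates is a change of variables of determinant one, after which $\mathcal D_z$ is block triangular. This gives $|\det\mathcal D_z|=|\det D\beta(z)|$. Variation of constants gives $\mathcal D_{x_0}^{-1}\mathcal D_z=\mathrm{Id}-\mathcal M$, with $\mathcal M$ evaluated at $v_t=T^tz-x_t$. Hence
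$$|\det D\beta(z)|=|\det D\beta(x_0)|\,|\det(\mathrm{Id}-\mathcal M)|.$$
Since $D\beta(x_0)=(\Pi^s_0,A_{N,0}\Pi^u_0)$ and the projections have norm at most $q$, the first factor is within a constant multiple of $J_{0,N}$.

For the second factor, write $\mathcal M$ as the sum of its block columns. The $j$-th has rank at most $p$ and, by (9), norm at most $Ce^{-2\eta s(j)}$. The trace of an operator is bounded in modulus by its rank times its norm, and $\sum_je^{-2\eta s(j)}\le Cm$. Therefore $|\operatorname{tr}\mathcal M^k|\le Cm2^{-k}$, and
$$|\log\det(\mathrm{Id}-\mathcal M)|\le\sum_{k\ge1}\frac{|\operatorname{tr}\mathcal M^k|}{k}\le Cm.\qquad∎$$

**Proof of Proposition 5.** Choose $q$ with $\mathbb P(Q_0\le q,\ |x_0|\le q)>1-\varepsilon/3$. Fix $\rho>0$ with $5\rho\le\rho_0$ and $q(2\rho)^\alpha\le1$.

*Upper bound for $\mu$.* Take $(X,X')$ from B(iii) for this $\rho$, and let $g$ be the density of $X'$. For large $M$, the set $F=\{x:\Pr(g(X')\le M\mid X=x)\ge\frac12\}$ has $\mu(F)>1-\varepsilon/3$. Since $s(t)\le t$, the event $X\in\mathcal T_I(\omega,4\rho)$ implies $X'\in\mathcal T_I(\omega,5\rho)$. Hence
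$$\mu(F\cap\mathcal T_I(\omega,4\rho))\le2M\,\lambda(\mathcal T_I(\omega,5\rho)).\tag{10}$$

*Lower bound for $\mu$.* The metrics
$$d_k(x,z)=\max_{0\le t\le k}e^{\kappa\min(t,k-t)}|T^tx-T^tz|$$
on $\Omega$ increase with $k$. Their closed balls $B_k(x,\rho)$ are the tubes for the cuts $\{0,k\}$. For $c>0$ and $k\ge1$ let
$$W_k=\{x:|x|\le q,\ \mu(B_k(x,2\rho))<c\,\lambda(B_k(x,\rho))\},\qquad W=\bigcup_kW_k .$$
For $k=1,2,\dots$ in turn, choose a maximal family of balls $B_k(z,\rho)$, $z\in W_k$, disjoint from each other and from all balls chosen earlier. These balls have positive volume, so there are countably many. If $x\in W_k$, then $B_k(x,\rho)$ meets a chosen ball $B_j(z,\rho)$ with $j\le k$, and so $x\in B_j(z,2\rho)$. Summing over the chosen balls gives $\mu(W)\le c\,\lambda(B(0,q+1))$. Fix $c$ so that this is less than $\varepsilon/3$, and put
$$\Lambda=\{Q_0\le q,\ |x_0|\le q,\ x_0\in F\setminus W\}.$$

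*Comparison.* Suppose all cuts are good for $\omega$, and let
$$\mathcal B(\omega)=\prod_{l=1}^mB_{t_l-t_{l-1}}(x_{t_{l-1}},2\rho)\subset\Omega^m .$$
Lemma 8, applied to each block, gives $\mu^{\otimes m}(\mathcal B(\omega))\ge(c\rho^p/C_0)^m/J_{0,N}$. Together with (10) and Lemma 8 for the whole tube, this yields
$$\mu(F\cap\mathcal T_I(\omega,4\rho))\le C^m\mu^{\otimes m}(\mathcal B(\omega)),\tag{11}$$
with $C$ independent of $I$ and $\omega$.

Among the orbits in the event on the left of (3), choose a maximal family $(\omega_i)$ with disjoint sets $\mathcal B(\omega_i)$. It is countable, since these sets have positive measure. For any $\omega$ in the event, $\mathcal B(\omega)$ meets some $\mathcal B(\omega_i)$, and then $x_0\in F\cap\mathcal T_I(\omega_i,4\rho)$. By (11), the event has probability at most $C^m\mu^{\otimes m}(\bigcup_i\mathcal B(\omega_i))$.

Realize $\widetilde Y^I$ as $\widetilde Y_t=\varphi(T^{t-t_{l-1}}z_l)$ for $t_{l-1}\le t<t_l$, with $z\sim\mu^{\otimes m}$. If $z\in\mathcal B(\omega_i)$, then B(i) gives
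$$|\widetilde Y_t-Y_t(\omega_i)|\le qe^{\eta s(t)}\big(2\rho e^{-\kappa s(t)}\big)^\alpha\le e^{-\eta s(t)}.$$
So $\widetilde Y^I\in E'$, and (3) follows. ∎

### 5.4 Proof of Theorem 4

From here on we use only ergodicity, Proposition 5 and the existence of $f$. We will use the elementary bound
$$\sum_t\min\{4,\ell e^{-\eta s_I(t)}\}\le C_\eta\,|I|\,(1+\log\ell),\qquad\ell\ge1.\tag{12}$$

The first lemma controls short returns. Let
$$\pi(k,L,r)=\mathbb P\big(|Y_j-Y_0|\le r\text{ for some }j\text{ with }k<|j|\le L\big).$$

**Lemma 9.** *If $L_n^4r_n^d\to0$, then $\lim_{k\to\infty}\limsup_n\pi(k,L_n,r_n)=0$.*

**Proof.** Take $\Lambda$ and $C$ for $\varepsilon=1/2$. Let $O_M$ be the set of $y$ with $P(B(y,u))\le Mu^d$ for all $u>0$. The maximal function of $f$ is finite almost everywhere, so $P(O_M)\to1$ as $M\to\infty$. Let $G_k$ be the event that, for every $j>k$, each interval $[(i+\frac13)j,(i+\frac23)j]$ with $i\in\{-2,-1,0,1\}$ contains a good time. By the ergodic theorem, $\mathbb P(G_k)\to1$.

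On $G_k$, for $|j|>k$, there are three good cuts that put the times $0$ and $j$ in different blocks, both at distance at least $|j|/3$ from the cuts. There are at most $|j|^3$ choices of cuts in the relevant intervals. Put $e_j=e^{-\eta|j|/3}$. For each choice, apply (3) with
$$E=\{y_0\in O_M,\ |y_j-y_0|\le r\},\qquad E'=\{\operatorname{dist}(y_0,O_M)\le e_j,\ |y_j-y_0|\le r+2e_j\}.$$
By independence, $\mathbb P(\widetilde Y^I\in E')\le M(r+4e_j)^d$. Thus
$$\pi(k,L,r)\le P(O_M^c)+\mathbb P(G_k^c)+2C^2M\sum_{k<j\le L}j^3(r+4e_j)^d .$$
Let $n$, $k$ and $M$ tend to infinity, in this order. ∎

The second lemma is a mean ergodic theorem that is uniform over very rough observables.

**Lemma 10.** *Let $\psi_j:\mathbb R^d\to[-2,2]$ be $\ell_j$-Lipschitz, with $\ell_j\ge1$ and $\mathbb E\psi_j(Y_0)=0$. If $L_j\to\infty$ and $\log\ell_j=o(L_j)$, then $L_j^{-1}\sum_{0\le t<L_j}\psi_j(Y_t)\to0$ in $L_2(\mathbb P)$.*

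**Proof.** Fix an integer $a\ge1$, and put
$$U_j=\frac1{L_j}\sum_{-L_j\le t<0}\psi_j(Y_t),\qquad U_j'=U_j\circ\theta^{aL_j}.$$
We claim that $\mathbb EU_jU'_j\to0$. First, $U_j\to0$ weakly in $L_2$. Indeed $\|U_j\circ\theta-U_j\|_\infty\to0$, so every weak limit point is invariant and has mean zero.

Suppose that along a subsequence $\mathbb EU_jU'_j$ has constant sign and modulus at least $\delta>0$. Take $\Lambda$ and $C$ for $\varepsilon=\delta/100$, and let $k$ be a large integer. By weak convergence we can pick $k$ indices from the subsequence with $|\mathbb EU_iU_j|\le1/k$ for $i\ne j$. By (12), we can take them so large that, for any three cuts $I$, passing to an $I$-close vector changes each $U_jU'_j$ by at most $\delta/4$.

Let $\Sigma=k^{-1}\sum_jU_jU'_j$, summed over these indices. Take $I=\{-N,0,N\}$ with $N\ge a\max_jL_j$. The $U_j$ depend only on the first block and the $U_j'$ only on the second. The decoupled version of $\Sigma$ therefore satisfies
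$$\mathbb E\widetilde\Sigma^2=k^{-2}\sum_{i,j}\mathbb E[U_iU_j]\,\mathbb E[U'_iU'_j]\le20/k .$$
By (3) and Chebyshev's inequality,
$$\mathbb P(|\Sigma|>\delta/2)\le\frac{3\delta}{100}+\frac{320\,C^2}{\delta^2k}.$$
Since $|\Sigma|\le4$, this gives $\mathbb E|\Sigma|<\delta$ for large $k$, which contradicts $|\mathbb E\Sigma|\ge\delta$. The claim follows.

Now split the average in the lemma into $b$ consecutive averages of length $\lfloor L_j/b\rfloor$ and a remainder that tends to zero uniformly. By the claim, applied with these lengths, the cross terms vanish in the limit. The upper limit of the second moment is thus at most $4/b$, and $b$ is arbitrary. ∎

We now introduce the independent-block model. Let $K$ be a compactly supported Lipschitz kernel, let $a>0$, and put
$$h=(a/n)^{1/d},\qquad L=\lceil\log^2n\rceil,\qquad m=\lfloor n/L\rfloor-1 .$$
Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi=L^{-1}\sum_{0\le t<L}K_h(\cdot-Y_t)$, and set
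$$Z=\Big\|\sum_{l\le m}(\xi_l-f_h)\Big\|_1 .$$
For $|u|\le1$, the function $y\mapsto\int u(z)K_h(z-y)\,dz$ is bounded by $1$ and is $O(1/h)$-Lipschitz. Since $\log(1/h)=o(L)$, Lemma 10 gives
$$\sigma_n^2:=\sup_{|u|\le1}\operatorname{Var}\int u\,\xi\longrightarrow0 .\tag{13}$$

We use the following form of Talagrand's inequality (Bousquet, 2002). Let $Z'=\sup_F\sum_{l\le m}F(\xi_l)$, where the $\xi_l$ are i.i.d. and $F$ ranges over countably many centered functions with $|F|\le1$ and variance at most $\sigma^2$. With $v=m\sigma^2+2\mathbb EZ'$,
$$\mathbb P(Z'\ge\mathbb EZ'+t)\le\exp\big(-\tfrac t2\log(1+t/v)\big),\qquad t>0.\tag{14}$$

**Lemma 11.** *(i) For all $K$ and $\delta,B>0$ there is $a$ such that $\mathbb P(Z>\delta m)\le e^{-Bm}$ for large $n$.*

*(ii) For each $r>0$ there is $c_r>0$ such that, if $a=1$ and $\int_{B(0,r)}K\ge0.9$, then for every $B>0$ we have $\mathbb P(Z<c_rm)\le e^{-Bm}$ for large $n$.*

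**Proof.** (i) Let $K$ vanish outside $B(0,r)$. Let $N(y)$ count the times $0\le t<L$ with $|y-Y_t|\le rh$, and split $\xi=\xi'+\xi''$ with $\xi'=\xi\,\mathbf 1\{N\le2k+1\}$. If $Y_t$ contributes to $\xi''$, then $|Y_{t'}-Y_t|\le2rh$ for some $t'$ with $k<|t'-t|\le L$. Hence
$$\mathbb E\|\xi''\|_1\le\pi(k,L,2rh),\qquad\mathbb E\xi'(y)^2\le\frac{(2k+1)\|K\|_\infty}{Lh^d}f_h(y).$$
For large $n$ we have $mLh^d\ge a/2$, and therefore
$$\frac{\mathbb EZ}m\le2\pi(k,L,2rh)+\int\min\Big\{2f_h,\ \sqrt{2(2k+1)\|K\|_\infty f_h/a}\Big\}.$$
The integrand is a 2-Lipschitz function of $f_h$, so in the limit $f_h$ may be replaced by $f$. By Lemma 9 and dominated convergence, $\limsup_n\mathbb EZ/m\to0$ as $a\to\infty$.

Apply (14) to $Z'=Z/2$, with $F(\xi)=\frac12\int u(\xi-f_h)$ and $u$ in a countable norming subset of the unit ball of $L_\infty$. Once $\mathbb EZ\le\delta m/2$, we get
$$\mathbb P(Z>\delta m)\le\exp\Big(-\frac{\delta m}8\log\Big(1+\frac{\delta}{4(\sigma_n^2+\mathbb EZ/m)}\Big)\Big).$$
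By (13), this is at most $e^{-Bm}$ if first $a$ and then $n$ are taken large.

(ii) Choose $\varepsilon\in(0,1)$ such that every set of volume at most $2\varepsilon\lambda(B(0,r))$ has $P$-measure at most $1/4$. Averaging over translates shows that the integral of $f_h$ over such a set is also at most $1/4$. Put $m_1=\lceil\varepsilon m\rceil$ and condition on the $\xi_l$ with $l>m_1$.

If some realization of the first $m_1$ blocks gives $Z\le m_1/20$, fix one. Let $A$ be the union of the balls of radius $rh$ around its $m_1L$ points. Then $\int_Af_h\le1/4$ for large $n$, while this realization has $\sum_{l\le m_1}\int_A\xi_l\ge0.9m_1$. By the triangle inequality, every realization with $Z\le m_1/20$ has $\sum_{l\le m_1}\int_A\xi_l\ge0.8m_1$.

Each term is at most $1$, so at least half of the terms must be at least $1/2$. These events are independent, and each has probability at most $16\sigma_n^2$. For large $n$ it follows that
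$$\mathbb P(Z\le m_1/20)\le2^{m_1}(4\sigma_n)^{m_1}.$$
By (13), the assertion holds with $c_r=\varepsilon/20$. ∎

The last lemma transfers these bounds to the orbit.

**Lemma 12.** *For each $\delta\in(0,1/10)$ there is $B$, independent of $K$ and $a$, with the following property. If $\mathcal J$ is an interval and $\mathbb P(Z/m\notin\mathcal J)\le e^{-Bm}$ for large $n$, then almost surely*
$$\limsup_n\ \operatorname{dist}\big(\|f_{n,h}-f\|_1,\mathcal J\big)\le17\delta .$$

**Proof.** Take $\Lambda$ and $C$ for $\varepsilon=\delta$, and put $B=\log(4C)$. The grids $\{i,i+L,\dots,i+mL\}$, $1\le i\le L$, partition $\{1,\dots,(m+1)L\}$. Call $I$ *admissible* if it is obtained from one grid by deleting at most $\delta(m+1)$ points. There are at most $L2^{m+1}$ admissible sets. By the ergodic theorem, almost surely for all large $n$ some admissible set consists of good times.

Call a block $[t,t+L)$ *full* if both $t$ and $t+L$ lie in $I$. An admissible set has at least $(1-4\delta)m$ full blocks. Define
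$$Z_I(y)=\Big\|\frac1L\sum_{t\text{ in a full block}}\big(K_h(\cdot-y_t)-f_h\big)\Big\|_1 .$$
By adding independent blocks, we can couple $Z_I(\widetilde Y^I)$ with $Z$ so that they differ by at most $8\delta m$. By (12), passing to an $I$-close vector changes $Z_I$ by $O(m\log n/L)$, which is at most $\delta m$ for large $n$. Thus (3) gives
$$\mathbb P\big(\text{all times in }I\text{ are good},\ \operatorname{dist}(Z_I(Y^I)/m,\mathcal J)>9\delta\big)\le C^me^{-Bm}=4^{-m}.$$
This is summable over admissible $I$ and over $n$. By the Borel–Cantelli lemma, almost surely for all large $n$ there is an admissible $I$ with $\operatorname{dist}(Z_I(Y^I)/m,\mathcal J)\le9\delta$.

At most $4\delta n+2L$ of the observations lie outside its full blocks, so
$$\big|\,n\|f_{n,h}-f_h\|_1-LZ_I(Y^I)\big|\le8\delta n+4L .$$
The lemma follows, because $mL/n\to1$ and $f_h\to f$. ∎

**Proof of Theorem 4.** *Sufficiency.* Fix one compactly supported Lipschitz kernel $K^0$. By Lemmas 11(i) and 12, almost surely for every rational $\delta\in(0,1/10)$ there is $a$ such that
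$$\limsup_n\|K^0_{b_n}*D_n-f\|_1\le18\delta,\qquad b_n=(a/n)^{1/d}.$$
Let $K$ be any kernel and let $(h_n)$ satisfy (2), so that $b_n/h_n\to0$. Convolution with a probability measure contracts $L_1$, and therefore
$$\|K_{h_n}*D_n-f\|_1\le\|K-K*K^0_{b_n/h_n}\|_1+\|K^0_{b_n}*D_n-f\|_1+\|K_{h_n}*f-f\|_1 .$$
The first and third terms tend to zero, and $\delta$ is arbitrary.

*Necessity.* Apply Lemmas 11(ii) and 12 to all integers $r\ge1$, all rational $\delta\in(0,1/10)$ and a countable $L_1$-dense family of compactly supported Lipschitz kernels. The error is a 1-Lipschitz function of the kernel in $L_1$. So almost surely, every kernel $K'$ with $\int_{B(0,r)}K'>0.9$ satisfies
$$\liminf_n\|K'_{n^{-1/d}}*D_n-f\|_1\ge c_r>0.\tag{15}$$
Fix an orbit for which this holds and $D_n\to P$ weakly, and suppose that $\|K_{h_n}*D_n-f\|_1\to0$.

Taking Fourier transforms at a point $u\ne0$ with $\hat f(u)\ne0$ gives $\hat K(h_nu)\to1$. Since $|\hat K|<1$ away from the origin and $\hat K$ vanishes at infinity, $h_n\to0$.

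Suppose that $nh_n^d\to a<\infty$ along a subsequence. If $a=0$, the estimator puts mass at least $0.9$ on sets whose volume tends to zero, which is incompatible with convergence to $f$. If $a>0$, then $K_{h_nn^{1/d}}\to K':=K_{a^{1/d}}$ in $L_1$. Hence $\|K'_{n^{-1/d}}*D_n-f\|_1\to0$ along the subsequence, contradicting (15). Therefore $nh_n^d\to\infty$. ∎

## 6. Conclusion

Consistent estimation of an invariant density does not require mixing. For weakly regular maps whose density is positive on its support, it is possible exactly when the volume of the support can be estimated, and the kernel estimator with a data-driven bandwidth then achieves it. Smoothness of the map and uniqueness of the density do not remove this requirement. Nonzero Lyapunov exponents do remove it, and the consistent bandwidths are then exactly those for independent data, even under partial observation. It remains open whether an efficient selector has the universality of Corollary 2, and what happens for sampled flows, which have a zero exponent in the flow direction.
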